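# Unequal Retry Budgets Can Collapse a Fluid Microservice Network at Arbitrarily Low Load

Claude

*Autonomous unpublished manuscript*

## Abstract

Granting valuable requests more retries than cheap ones prioritizes microservice traffic without any coordination. This mechanism, *DiffTry*, has been analyzed in steady state. An operator also needs to know whether the network returns to its steady state once an attack is over.

We settle this question in a slotted fluid model with per-hop retries, bounded backoff and probabilistic routing, where rejected attempts consume no capacity. If the classes at each service share one retry budget, every underloaded network recovers from every finite attack. For any two different budgets, any bounded backoff law and any $\rho\in(0,1)$, we construct a three-service network with utilizations at most $\rho$ that does not recover. After a finite attack by low-priority requests, each class completes at most a fraction $\rho$ of its requests, forever. This includes the high-priority class.

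The construction uses class-dependent routing and very long routes. In its stochastic version, the collapse lasts for a time exponential in the system scale. In an acyclic version, the damage is quadratic in the attack volume, against linear under equal budgets.

## I. Introduction

A *metastable failure* is an outage that outlives its trigger [2], [3]. Retries are a familiar cause. In the usual account, they make servers perform useless work, which produces more failures and hence more retries. The usual remedies are to reject cheaply, cap the number of retries, back off with jitter, and keep spare capacity.

Lavi, Tavori, Levy and Bremler-Barr [1] proposed *DiffTry*, which turns the retry cap into a priority mechanism by assigning each class its own cap, or *budget*. Their steady-state analysis and experiments show that it shields valuable traffic during a flood. They also argue that it is inactive without overload and that it lowers the risk of retry storms.

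These last two properties concern dynamics, and fixed-point equations cannot decide them. In an underloaded network, the fluid equations of [1] have exactly one solution, and it has no rejections. We ask whether the network returns to that solution.

We show that equal budgets guarantee recovery and that no unequal budgets do, even with all four remedies in place.

### A. How a Storm Sustains Itself

Suppose that both classes call a shared service roughly periodically, and that the high-priority calls happen to arrive in pulses. Let the low-priority period be slightly longer. Low-priority requests then drift into each pulse from its early side, where they overload the service slightly. Their budget is smaller, so they absorb nearly all the losses. Too few of them reach the late side of the pulse to congest it.

Congestion is therefore concentrated on the rising edge of the pulse. A high-priority request that runs early is retried more often than one that runs late, so retry delays pull both toward the center. The pulse thus recruits new requests as fast as old ones finish. When the synchronized requests move on to a downstream service, they arrive together and most are lost.

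### B. Main Contributions: Recovery and Collapse

We first extend the fluid model of [1] to time-varying traffic (Sec. III). Our results concern this model and its stochastic counterpart.

For **equal budgets**, we prove that every underloaded network stops rejecting within finite time after a finite attack (Theorem 1). From the steady state, the total loss is at most the relative entropy of the attack divided by $\log(1/\rho)$, where $\rho$ is the largest utilization. This bound is independent of the topology, the budget and the backoff law.

For **unequal budgets**, we prove our main result (Theorem 2). For every pair $k_H>k_L$, every bounded backoff law and every $\rho\in(0,1)$, some network with utilizations at most $\rho$ collapses permanently after a finite low-priority attack. This covers the pair $(5,1)$ deployed in [1], and also $(101,100)$. The same network recovers if both classes are given either one of the two budgets.

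Together these give a dichotomy at every utilization level: *a set of retry budgets guarantees recovery on all networks if and only if the budgets are equal.*

We then extend the construction to acyclic and to stochastic networks (Sec. VI). It is an existence proof, with parameters far beyond those of deployed systems, and it does not conflict with the measurements in [1].

## II. Related Work

Bronson et al. [2] and Huang et al. [3] explain metastable failures through work amplification or capacity degradation. Farahbakhsh et al. [4] give a broader account in terms of cycles of destabilizing interactions. In their retry example, exponential backoff removes the failure. Mehan and Saluja [5] study how retries multiply along call paths, and Cuesta et al. [6] analyze the mean-field fixed point of a loss system with retrials. In our storm, capacity is constant, rejections are free, and no service receives calls faster than its nominal rate in the long run.

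Instability below capacity is classical for queueing networks with priority scheduling [7], [8]. Bramson [9] obtained it for FIFO at arbitrarily low load, using service times that vary along the routes. Andrews [10] obtained it at arbitrarily low load for fixed sessions whose injections an adversary keeps controlling. Here the services treat all attempts alike, and the external rates are constant after the attack. The role of Andrews's adversary is taken over by the losses of the low-priority class.

Theorem 1 adapts Bramson's entropy method for FIFO fluid networks of Kelly type [11] to retries and losses. The mechanism behind Theorem 2 is related to phase locking of coupled oscillators [12] and to the synchronization of routing messages found by Floyd and Jacobson [13]. Rybko, Shlosman and Vladimirov [14] proved coherent oscillations in a closed mean-field priority network at high load. We know of no earlier result in which a difference in retry limits sustains a failure in an underloaded network.

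## III. Retry Dynamics: Operation and Model

Time is slotted. A network has finitely many services, and service $i$ can accept $\mu_i$ attempts per slot. It also has finitely many *stages*. A stage $r$ is a step in the route of one class, located at one service $i$; we write $r\in i$.

A request at stage $r$ makes a *call*, which consists of a first attempt and at most $k_r$ retries. If all of them are rejected, the request is lost. Each call independently draws integers $0=\tau_0<\tau_1<\cdots$ from a fixed *backoff law*, and makes its $n$-th retry $\tau_n$ slots after its first attempt. We assume that $\tau_n\le b$ up to the largest budget in use. This includes fixed timeouts and exponential backoff, with or without jitter.

A request accepted at stage $r$ starts a call at stage $r'$ after $j\ge1$ slots with probability $f_{rr'}(j)$. With the remaining probability it *completes*. Delays are bounded, and the matrix $F=\sum_j f(j)$ has spectral radius less than one.

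In slot $t$, let $g_r(t)$, $a_r(t)$, $\Lambda_r(t)$ and $d_r(t)$ be the masses of external arrivals, new calls, attempts and accepted attempts at stage $r$. A subscript $i$ denotes the sum over $r\in i$. Let $s_i(t)$ be the rejected fraction, written $\bar s_i$ in [1]. Then, for $r\in i$,

$$\Lambda_r(t)=\sum_{n=0}^{k_r}\mathbb E\Big[a_r(t-\tau_n)\prod_{l<n}s_i(t-\tau_n+\tau_l)\Big],\tag{1}$$

$$s_i(t)=\big(1-\mu_i/\Lambda_i(t)\big)^+,\qquad d_r(t)=(1-s_i(t))\Lambda_r(t),\tag{2}$$

$$a_r(t)=g_r(t)+\sum_{r',j}f_{r'r}(j)\,d_{r'}(t-j).\tag{3}$$

For flows constant in time, these are the fluid equations of [1]. Unless stated otherwise, the network starts empty.

Legitimate requests arrive at constant rates $\gamma_r$. The *nominal loads* are $\lambda=\gamma(I-F)^{-1}$, and the *utilizations* are $\rho_i=\lambda_i/\mu_i$. The network is *underloaded* if all $\rho_i<1$. An *attack* adds a finite mass of arrivals, over finitely many slots, at stages with $\gamma_r>0$.

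In an underloaded network that is never attacked, induction gives $a_r(t)\le\lambda_r$, so nothing is ever rejected. A constant solution with $g=\gamma$ likewise has $d\le a\le\lambda$. It therefore has no rejections and equals $\lambda$.

## IV. Analysis of Equal Budgets on a General Network

Let $\Phi(x,y)=x\log(x/y)-x+y\ge0$, with $\Phi(0,y)=y$. Let $\Pi=\sum_{r,r',j}j\lambda_r f_{rr'}(j)$ be the nominal mass of requests in transit.

**Theorem 1 (Recovery under equal budgets).** *Consider an underloaded network in which all stages of the same service have the same budget. After any attack, rejections cease within finite time. The total mass $\mathrm{Loss}_i$ ever lost at service $i$ satisfies*

$$\sum_i \mathrm{Loss}_i\,\log\frac1{\rho_i}\;\le\;\Pi+\sum_{r,t}\Phi(g_r(t),\gamma_r).\tag{4}$$

*The term $\Pi$ can be omitted if the network starts in its steady state.*

The bound is asymptotically tight. Take one service in steady state with no retries, and raise its input to $\mu\log(1/\rho)$ for one slot. The ratio of the two sides tends to one as $\rho\to0$.

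**Proof.** Delete the stages with $\lambda_r=0$, which carry no traffic. The function $\Phi$ is jointly convex and positively homogeneous, hence subadditive. Sums over $t$ below run over $0\le t\le t_1$.

*Routing.* The nominal loads satisfy (3) with $g=\gamma$ and $a=d=\lambda$. Applying subadditivity to (3) and summing gives

$$\sum_{r,t}\Phi(a_r,\lambda_r)\le\sum_{r,t}\Phi(d_r,\lambda_r)+\Pi+\sum_{r,t}\Phi(g_r,\gamma_r).\tag{5}$$

Here $\Pi$ accounts for the terms with $t-j<0$, which vanish under a steady-state start.

*Class mix at a service.* For a vector $x=(x_r)_{r\in i}$ with sum $x_i$,

$$\sum_{r\in i}\Phi(x_r,\lambda_r)=\Phi(x_i,\lambda_i)+\Psi(x),\qquad \Psi(x)=\sum_{r\in i}x_r\log\frac{x_r\lambda_i}{x_i\lambda_r}.$$

The function $\Psi$ is nonnegative, convex and positively homogeneous. Since the budgets are equal, the probability $\pi(t',t)$ that a call started in slot $t'$ is accepted in slot $t$ is the same for all $r\in i$. Thus $d(t)=\sum_{t'\le t}\pi(t',t)a(t')$ as vectors, with $\sum_t\pi(t',t)\le1$. It follows that $\sum_t\Psi(d(t))\le\sum_t\Psi(a(t))$.

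*Total flow at a service.* We always have $d_i\le\mu_i$, with equality when $d_i<a_i$. Hence $(a_i-d_i)\log(d_i/\mu_i)\ge0$, and

$$\Phi(a_i,\lambda_i)-\Phi(d_i,\lambda_i)=\Phi(a_i,d_i)+(a_i-d_i)\log\frac{d_i}{\lambda_i}\ge\Phi(a_i,d_i)+(a_i-d_i)\log\frac1{\rho_i}.$$

Combining the last two steps with (5),

$$\sum_{i,t}\Phi(a_i,d_i)+\sum_i\log\frac1{\rho_i}\sum_t(a_i-d_i)\le\Pi+\sum_{r,t}\Phi(g_r,\gamma_r).\tag{6}$$

The sum $\sum_t(a_i-d_i)$ is the mass lost at $i$ plus the mass awaiting a retry there. Letting $t_1\to\infty$ proves (4).

*End of the rejections.* All flows are bounded, so (6) implies that $a_i(t)-d_i(t)$ and the loss per slot tend to zero. Any pointwise limit of time shifts of the trajectory, along times tending to infinity, therefore solves (1) and (2) with $a_i\equiv d_i$ and no losses.

Suppose such a limit rejects a positive mass. That mass is retried in a later slot, where $\Lambda_i>a_i=d_i$, so a positive part of it is rejected again. Repeating this exhausts the budget and produces a loss, a contradiction. By compactness, $s_i(t)\to0$.

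Consequently $d_r(t)-a_r(t)\to0$. By (3), the numbers $x_r=\limsup_t|a_r(t)-\lambda_r|$ satisfy $x\le xF$, so $x=0$. Then $\Lambda_i(t)\to\lambda_i<\mu_i$, and $s_i(t)=0$ for all large $t$. ∎

**Remark 1 (Class-independent routing).** Suppose that the law of the next service and of the delay depends only on the current service. The service totals then satisfy (3) by themselves, and the class-mix step is unnecessary. Such underloaded networks recover under arbitrary budgets.

## V. Analysis of Unequal Budgets: A Permanent Storm

**Theorem 2 (Collapse under unequal budgets).** *Fix integers $k_H>k_L\ge0$, a bounded backoff law and $\rho\in(0,1)$. There exist an integer $T$ and a network with three services and two classes such that:*

1. *The two classes have budgets $k_H$ and $k_L$ at every service, and all utilizations are at most $\rho$.*
2. *For every slot, there is an attack that begins in that slot, uses only low-priority requests, and has the following effect. In every window of $T$ slots after the attack has ended, the mass completed by each class is at most $\rho$ times the mass of its arrivals.*

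By Theorem 1, the same network recovers from the same attack under the budgets $(k_H,k_H)$ or $(k_L,k_L)$. The rest of this section proves Theorem 2.

### A. The Network

Let $K=k_L+1$, so that $k_H\ge K$. Fix the constants

$$\ell=\frac{\rho^2}{200},\qquad\sigma=\frac{\ell^2}{1600},\qquad\alpha=\frac{\sigma^2}{400b},\qquad\beta\le\frac{\alpha^2}{100},$$

where $1/\beta$ is an even integer. Let $q$ be a sufficiently large multiple of $1/\beta$, and set

$$T=q^{6K-2},\quad h=\beta T,\quad N=q^2T,\quad m=T/q^3,\quad M=(1-\ell)h,$$

$$e_H=\frac1{q^7T},\qquad\gamma=\frac{Me_H}{T},\qquad\nu=\frac{\ell}{N},\qquad e_L=\frac{4\nu}{\rho}.$$

Asymptotic notation in this section refers to $q\to\infty$ and is uniform in time.

Let $W(\theta)=\cos^2(\pi\theta/2)$ for $|\theta|\le1$, and $W(\theta)=0$ otherwise. Then $|W'|\le\pi/2$ and $W'$ is Lipschitz. Put $w(x)=W(x/h)/h$. Since $W(\theta)+W(\theta-1)=1$ on $[0,1]$, we have $\sum_{j\in\mathbb Z}w(j-x)=1$ for every real $x$.

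Services A, B and C have capacities $T$, $1$ and $\gamma/\rho$.

*High-priority requests* enter at A at rate $\gamma$. After A, a request picks a stage $j$ of B with probability $w(j)$, and calls it $T/2+j$ slots later. Its next call starts $T/2-j$ slots after B accepts it. With probability $1-e_H$ this call is to A again. Otherwise it is a final call to C.

*Low-priority requests* use two stages of B. The *loop* stage has external rate $\nu$. A request accepted there completes with probability $e_L$. Otherwise it calls the loop stage again after

$$D=T+\mathrm{Bernoulli}(q^{-2})+\mathrm{Binomial}(2m,\tfrac12)-m$$

slots, the two random terms being independent. The *single-call* stage has external rate $\gamma$, and its requests complete upon acceptance. The attacker uses only this stage.

The nominal loads of A, B and C are $(1-\ell)\beta$, $(1-\ell)\beta+\rho/4+\gamma$ and $\gamma$. This proves part 1. Service A never rejects, because it receives at most $\gamma+2h<T$ per slot.

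### B. The Attack and the Invariants

We first attack the empty network at slot 0. Write $s(t)$ and $\Lambda(t)$ for the rejected fraction and the attempts at B. Given the rejected fractions, the flows are expectations over independent requests whose attempts at B in slot $t$ fail with probability $s(t)$. We use this representation throughout.

Let $\Delta(t)$ be the mean time from the first to the last attempt of a high-priority call started at B in slot $t$. Since $k_H\ge1$,

$$s(t)\le\Delta(t)\le b\,s(t).\tag{7}$$

A high-priority request has a *tick* at $x$ if it passes A in slot $x-T/2$. It then starts a call at B in slot $t$ with probability $w(t-x)$. Its next tick, if any, is at $x+T+X$, where $X\in[0,b]$ is the duration of that call. The mean duration is

$$v(x)=\sum_t w(t-x)\Delta(t).$$

Define the *pulse centers* by $c_0=T/2$ and $c_{n+1}=c_n+T+v(c_n)$. They divide time into *cells* $I_n=[c_n-T/2,\;c_{n+1}-T/2)$. For $t\in I_n$, let $\theta_t=(t-c_n)/h$. An *epoch* is any $20N$ consecutive cells.

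Let $n_1=q^{6.5}T$ and $n_2=q^{7.5}T$. The attack is the finite pulse train

$$z(t)=\sum_{0\le n\le n_2}M(1-e_H)^n\,w(t-c_n).\tag{8}$$

It imitates ticks of mass $M(1-e_H)^n$ at the points $c_n$, which we call *attack ticks*. The center $c_{n+1}$ depends only on slots up to $c_n+h+b$. The definition is therefore not circular, and the attack can be computed in advance.

Set

$$\eta=\frac{20}{\ell\beta N},\qquad\varepsilon=\Big(\frac{4\eta}{\ell}\Big)^{1/K}=\Theta(q^{-6}),\qquad\zeta=\frac{q^{-1/4}}{N}.$$

For later use we allow the rejected fractions to deviate slightly from (2). A run from the empty state under attack (8) is *admissible* if:

- A rejects nothing;
- C accepts at most $2\gamma/\rho$ per slot;
- B rejects the fraction $s(t)=(1-\mu(t)/\Lambda(t))^+$, where $|\mu(t)-1|\le\zeta$.

The exact run is admissible, and all estimates below are uniform over admissible runs.

Let $a_L(t)$ and $d_L(t)$ be the new calls and the accepted attempts of legitimate low-priority requests. Let $p(t)$ be $z(t)$ plus the new high-priority calls at B.

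**Proposition 1.** *Every admissible run satisfies, for all $t\ge0$,*

$$|p(t)-(1-\ell)W(\theta_t)|\le20\beta,\tag{I1}$$

$$p(t)+a_L(t)\le1+\eta,\tag{I2}$$

$$s(t)\le\varepsilon.\tag{I3}$$

*In every window of $T$ slots, the legitimate completions of each class are at most $\rho/4$ times its legitimate arrivals.*

Note that (I1) implies $p(t)\le1-\ell/2$. We argue by induction. **Lemmas 1–4 assume that (I1)–(I3) hold for all $t<t^*$**, where $t^*\le\infty$.

**Lemma 1 (Regularity of the pulses).** *As a function of real $t$, $p$ satisfies $|p'|\le7/h$. For every slot $t$ with $T-m\le t\le t^*$,*

$$p(t)\le\mathbb E\,p(t-D)+\frac{8}{\beta N}.$$

**Proof.** Consecutive ticks of a request are between $T$ and $2T$ apart, and a request survives each round with probability at most $1-e_H$. The high-priority ticks in any interval $[x,x+T)$ therefore have mass at most

$$\gamma T+\gamma\sum_{j\ge0}(1-e_H)^{j/(2T)}\le3M.$$

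Including attack ticks, the mass is at most $4M\le4h$. The function $p$ is the sum of the translates $w(\cdot-x)$, weighted by tick mass. Hence $|p'|\le7/h$, and $p'$ has Lipschitz constant $O(h^{-2})$.

First ticks of legitimate requests contribute at most $\gamma$ to $p(t)$. The attack tick at $c_0$ contributes nothing, since $t\ge T-m$. Every other tick follows a tick $x$ at distance $T+X$, where $X=v(x)$ for attack ticks. Only those $x$ within $h+b$ of $t-T$ matter. Their calls end before slot $t$, so $\mathbb EX=v(x)\le b\varepsilon$. Ignoring departures and losses gives

$$p(t)\le\gamma+p(t-T)+O(\varepsilon/h).$$

Since $\mathbb E(D-T)=q^{-2}$ and $\mathbb E(D-T)^2\le m$, Taylor's theorem gives

$$p(t-T)\le\mathbb E\,p(t-D)+\frac{7}{\beta N}+O(m/h^2).$$

Finally, $\gamma$, $\varepsilon/h$ and $m/h^2$ are all $o(1/N)$. ∎

### C. Rejections Concentrate on the Rising Edge

**Lemma 2.** *For $t<t^*$ the following hold.*

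*(a) $a_L(t)\le4\ell$ and $d_L(t)\le5\ell$.*

*(b) $s(t)=0$ unless $-1/2\le\theta_t\le\alpha$.*

*(c) Over any epoch whose slots precede $t^*$, $\sum_t s(t)\ge20N\sigma\varepsilon h$.*

**Proof.** *Tracing the low-priority flow backward.* Let $Q(t)$ be the legitimate low-priority mass awaiting a retry after slot $t$. By (I2) and (I3), $0\le Q(t)\le2b\varepsilon$. Write $\nabla Q(t)=Q(t)-Q(t-1)$, and let $\kappa$ be the law of $D$. Then

$$d_L\le a_L-\nabla Q,\qquad a_L\le2\nu+\kappa*d_L.$$

The convolution power $\kappa^{*i}$ has a $\mathrm{Binomial}(2mi,\frac12)$ factor. That factor is unimodal with maximum at most $(mi)^{-1/2}$, so $\|\nabla\kappa^{*i}\|_1\le2(mi)^{-1/2}$. Iterate the two inequalities $l\le2N$ times, using $\kappa^{*i}*\nabla Q=\nabla\kappa^{*i}*Q$. With $S_l$ a sum of $l$ independent copies of $D$, we obtain

$$a_L(t)\le2l\nu+\mathbb E\,a_L(t-S_l)+O\big(\varepsilon\sqrt{N/m}\big).\tag{9}$$

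The last term is $O(q^{-3.5})$.

Suppose $c_n\le t<c_{n+1}$, and choose $l=\lfloor q^2(t-c_n)\rfloor$. Then $t-S_l$ has mean $c_n-lT+O(1)$ and variance at most $lm=o(h^2)$. Consecutive centers are $T+O(\varepsilon)$ apart, and $l\varepsilon=o(h)$.

If $l\le n$, then $t-S_l$ lies within $o(h)$ of $c_{n-l}$ with probability $1-o(1)$. At such slots, (I1) and (I2) give $a_L\le\ell+20\beta+o(1)$. If $l>n$, then $t-S_l<0$ with probability $1-o(1)$. Since $a_L\le2$ throughout, in both cases

$$a_L(t)\le\ell+20\beta+2\ell\,\frac{t-c_n}{T}+o(1).\tag{10}$$

For $t<c_0$ we simply have $a_L(t)\le2\nu$. As $d_L\le a_L+O(\varepsilon)$, part (a) follows.

*Location of the rejections.* We have $\Lambda(t)\le p(t)+a_L(t)+O(\varepsilon)$. If $|\theta_t|\ge1/2$, this is at most $1/2+20\beta+4\ell+o(1)$. If $\alpha\le\theta_t\le1/2$, then $W(\theta_t)\le1-\alpha^2$, and (I1) and (10) give

$$\Lambda(t)\le1-(1-\ell)\alpha^2+41\beta+o(1).$$

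Both bounds are below $1-\zeta$, which proves (b).

*Volume of the rejections.* During an epoch, a mass $(20+o(1))\ell T$ enters the loop stage from outside. By (a), at most $(2+o(1))\ell T$ completes there, and at most $6\ell T$ remains in the loop at the end. So at least $4\ell T$ is lost. The loss in slot $t$ is at most $4\ell\varepsilon^{K-1}s(t)$. Hence

$$\sum_t s(t)\ge T\varepsilon^{1-K}=\frac{\varepsilon T\ell}{4\eta}=20N\sigma\varepsilon h.\qquad∎$$

### D. High-Priority Requests Lock onto the Pulse

In this subsection we set $s(t)=0$ for $t\ge t^*$ when following a request. For finite $t^*\in I_n$, this changes neither $p(t^*)$ nor the recursion for $c_0,\dots,c_n$.

A tick at offset $yh$ from $c_n$ has the following mean displacement relative to the center, in units of $h$:

$$G_n(y)=\frac{v(c_n+yh)-v(c_n)}{h}.$$

By (7) and (I3), both $G_n$ and its Lipschitz constant are $O(\varepsilon/h)$. Put

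$$\omega=\frac{\sigma^2}{64}\cdot\frac{20N\varepsilon}{h}=\Theta(q^{-4}).$$

**Lemma 3 (Restoring force).** *For $-\alpha\le y\le1/\beta-3$, over any epoch whose slots precede $t^*$,*

$$\operatorname{sgn}(y)\sum_nG_n(y)\le-\omega\min(|y|,1).$$

**Proof.** By Lemma 2(b), in this range of $y$ only the rejections in $I_n$ contribute to $G_n(y)$. Thus

$$G_n(y)=h^{-2}\sum_{t\in I_n}\big[W(\theta_t-y)-W(\theta_t)\big]\Delta(t).$$

Let $u=\min(|y|,1)$. The function $W$ is nondecreasing on $(-\infty,0]$, and $W'\ge\sigma/2$ on $[-3/4,-\sigma/4]$. Therefore

$$\operatorname{sgn}(y)\big[W(\theta-y)-W(\theta)\big]\le\begin{cases}-\sigma u/8,&-1/2\le\theta\le-\sigma/2,\\0,&-\sigma/2<\theta<-\alpha,\\2u,&|\theta|\le\alpha.\end{cases}$$

The last two ranges contain at most $3\sigma h/4$ slots per cell. By Lemma 2(c), (I3) and (7), the sum of $\Delta$ over the first range during the epoch is at least $20N\sigma\varepsilon h/4$. The third range has at most $3\alpha h$ slots per cell, each with $\Delta\le b\varepsilon$. Hence

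$$\operatorname{sgn}(y)\sum_nG_n(y)\le u\,\frac{20N\varepsilon}{h}\Big(-\frac{\sigma^2}{32}+6\alpha b\Big)\le-\omega u.\qquad∎$$

Let *cohort* $j$ consist of the high-priority requests whose first tick lies in $[c_j,c_{j+1})$. Its mass is $(1+o(1))Me_H$.

Give each such request an infinite *virtual path* of ticks $x_j,x_{j+1},\dots$, on which it never leaves for C and continues even after a failed call. The real request follows this path until a call fails or it leaves for C. The decisions to leave are independent of the path. Call the request *locked at $n$* if:

- $n_1\le n-j\le n_2$;
- none of its first $n-j$ virtual calls to B fails;
- $|x_n-c_n|\le\beta h$.

**Lemma 4 (Locking).** *Let $c_n-T/2\le t^*$.*

*(a) The locked requests that really reach the tick $x_n$, together with the attack tick at $c_n$ if there is one, have total mass within $5\beta M$ of $M$.*

*(b) The unlocked requests of cohorts $j\le n$ that have a real tick at or after $c_n-T$ have mass at most $9\beta M$.*

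**Proof.** Write $Y_i=(x_i-c_i)/h$. All but a fraction $4\beta+o(1)$ of cohort $j$ has $0\le Y_j\le1/\beta-4$. We claim that such a request is locked with probability $1-o(1)$ whenever $n_1\le n-j\le n_2$.

*Failures.* A call fails with probability at most $\varepsilon^{k_H+1}\le\varepsilon^{K+1}$. So some call fails with probability at most $n_2\varepsilon^{K+1}=O(q^{-1/2})$. This is the step that needs $k_H>k_L$.

*Noise.* We have $Y_{i+1}-Y_i=G_i(Y_i)+\xi_i$, where the $\xi_i$ are martingale differences of variance at most $b^2\varepsilon/h^2$. Since $T\ge q^4$, their total variance over $n_2$ steps is $O(q^{1.5}/T)=O(q^{-2.5})$. By Doob's inequality, all their partial sums are at most $1/q$ in absolute value with probability $1-o(1)$. We work on this event.

*Drift.* Let $Z_i$ be $Y_i$ minus the accumulated noise. Divide the cells from $j$ onward into epochs. Within an epoch, $Z$ moves by $O(\omega)$. If the epoch starts with $Z=y$, the Lipschitz bound shows that its total increment is $\sum_iG_i(y)+o(\omega)$.

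By Lemma 3, if $y\in[-\alpha,1/\beta-3]$ and $|y|\ge\beta/2$, the epoch reduces $|Z|$ by at least $\omega\beta/4$. Thus $Z$ stays in this range and reaches $[-\beta/2,\beta/2]$ within $O(1/\omega)$ epochs, which is $O(q^6T)=o(n_1)$ cells. From then on, $|Z|\le\beta/2+O(\omega)$. Hence $|Y_n|\le\beta$, proving the claim.

*Part (a).* A locked request of cohort $j$ reaches $x_n$ with probability $(1-e_H)^{n-j}$. Since $n_1e_H\to0$ and $n_2e_H\to\infty$, the terms with $n-j\notin[n_1,n_2]$ contribute $o(M)$ to the sum

$$\sum_{j=0}^{n}Me_H(1-e_H)^{n-j}=M\big(1-(1-e_H)^n\big)+o(M).$$

By the claim, the locked mass is within $(4\beta+o(1))M$ of this sum. The attack supplies $M(1-e_H)^n+o(M)$, also when $n>n_2$.

*Part (b).* To have a tick at or after $c_n-T$, a request of cohort $j$ must stay for at least $(n-j-2)/2$ rounds. Given its virtual path, this has probability at most $(1-e_H)^{(n-j-2)/2}$. Summed over cohorts, these weights give mass at most $(2+o(1))M$, of which the ages outside $[n_1,n_2]$ contribute $o(M)$. For the other ages, the unlocked fraction is at most $4\beta+o(1)$. The total is at most $(8\beta+o(1))M$. ∎

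### E. Proof of Proposition 1

Assume (I1)–(I3) before a slot $t=t^*\in I_n$. We prove them at $t$.

*Invariant (I1).* Each unit of mass in Lemma 4(a) contributes to $p(t)$ an amount within $2\beta/h$ of $W(\theta_t)/h$. Every other contributing request is counted in Lemma 4(b), and contributes at most $1/h$ per unit of mass. Since $M/h=1-\ell$, the total error is at most $5\beta+2\beta(1+5\beta)+9\beta\le20\beta$.

*Invariant (I2).* If $t<T-m$, then $a_L(t)\le2\nu$, and (I1) suffices. Otherwise, consider any slot $0\le t'<t$. For a function $f$, let $\mathcal Af$ be the right side of (1) at B in slot $t'$, with budget $k_L$ and input $f$. The legitimate low-priority attempts equal $\mathcal Aa_L$, and $\Lambda(t')\ge\mathcal A(a_L+p)$. Using (I2) up to slot $t'$,

$$d_L(t')\le\zeta+1-\frac{\mathcal Ap}{\mathcal A(a_L+p)}\le\zeta+1-\frac{\mathcal Ap}{(1+\eta)\,\mathcal A1}.$$

The functional $\mathcal A$ gives weight one to slot $t'$, and total weight $O(\varepsilon)$ to the preceding $b$ slots. By Lemma 1, $\mathcal Ap/\mathcal A1=p(t')+O(\varepsilon/h)$. Therefore

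$$d_L(t')+p(t')\le1+(1-\ell/2)\eta+o(1/N).$$

This holds trivially for $t'<0$ as well. Now combine $a_L(t)\le2\nu+\mathbb E\,d_L(t-D)$ with Lemma 1:

$$a_L(t)+p(t)\le1+(1-\ell/2)\eta+2\nu+\frac8{\beta N}+o(1/N)\le1+\eta.$$

The last step uses $\ell\eta/2=10/(\beta N)$ and $2\nu\le1/(\beta N)$.

*Invariant (I3).* Only high-priority calls make $K$ or more retries, and they start at rate at most $1-\ell/2$. By (1),

$$\Lambda(t)\le(1+\eta)\sum_{i<K}\varepsilon^i+\Big(1-\frac\ell2\Big)\sum_{i\ge K}\varepsilon^i\le\frac{1+\eta-\ell\varepsilon^K/2}{1-\varepsilon}=\frac{1-\eta}{1-\varepsilon}.$$

Since $\mu(t)\ge1-\eta$, this gives $s(t)\le\varepsilon$. The induction is complete, and the lemmas now hold with $t^*=\infty$.

*Low-priority completions.* By Lemma 2(a), a window of $T$ slots has legitimate low-priority completions of at most

$$5\ell e_LT+\gamma(T+b)=(\rho/10+o(1))\nu T.$$

*High-priority completions.* Consider the requests that leave for C from a tick in $I_n$. An unlocked request has at most two ticks in this cell, and leaves from each with probability at most $e_H$. By Lemma 4(b), such requests contribute at most $18\beta Me_H=18\beta\gamma T$.

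The locked requests make all their attempts at C within an interval of $2\beta h+2b+1\le h$ slots. Service C therefore accepts at most $2h\gamma/\rho=2\beta\gamma T/\rho$ of them.

A window of $T$ slots involves ticks from at most three cells. Its high-priority completions are thus at most $60\beta\gamma T/\rho\le\rho\gamma T/4$. ∎

### F. Attacking a Running Network

It remains to launch the attack at an arbitrary time. Renumber the slots so that the launch is at $-3T$. The attacker floods the single-call stage in slots $-3T,\dots,-b-1$, and then sends the pulse train (8). The flood's own retries end before slot 0.

Call a legitimate request *old* if it entered before slot 0. By making the flood intense enough, we make the legitimate mass accepted at B during it arbitrarily small. This mass can be absorbed in each estimate below.

Apart from it, every request accepted at B before the flood has completed or been lost by slot 0. The remaining old requests begin their first call to B no earlier than slot $-2b$. They consist of a low-priority mass $O(\nu)$ and a high-priority mass at most $\gamma T$.

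Service B rejects nothing in slots $0,\dots,b-1$, and by slot $b$ the first calls of the old low-priority requests are over. A low-priority request starts a repeat call in a given slot with probability at most $\max\kappa\le m^{-1/2}$. A high-priority request starts a call at B in a given slot with probability at most $1/h$. Since $m\ge q$, from slot $b$ onward the old attempts at B have mass

$$\Lambda_{\rm old}(t)=O(\nu/\sqrt m+\gamma)\le\zeta.$$

The requests entering from slot 0 onward therefore form an admissible run. Indeed, if $\Lambda$ denotes their attempts, take $\mu(t)=\Lambda/(\Lambda+\Lambda_{\rm old})$ when B rejects, and $\mu(t)=1$ otherwise.

Old requests add only $o(\nu T)$ low-priority and $o(\gamma T)$ high-priority completions to any window. Proposition 1 now gives part 2 of Theorem 2. ∎

**Remark 2 (One stage per service).** In [1], a class has a single stage at each service and hops carry no delays. To put our network in that form, replace each delay by a chain of one-slot hops through services that never reject. Take $2h-1$ copies of the network, and treat the high-priority requests of different copies as different classes. Send stage $j$ of class $i$ to copy $i+j \pmod{2h-1}$ of B, and treat the two low-priority stages as separate classes. When all copies are attacked, symmetry makes each copy of B follow the original run. Only the budgets $k_H$ and $k_L$ are used.

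**Remark 3 (Long routes are necessary).** Suppose that every request makes at most $n$ calls. Retries then shift any attempt by at most $nb$ slots. Once the attacker's requests have left, $\Lambda_i(t)\le(nb+1)\lambda_i$. A permanent storm at utilization $\rho$ therefore requires $nb+1>1/\rho$.

## VI. Acyclic and Stochastic Networks

In this section the network of Theorem 2 is fixed, and the attack is the pulse train (8) of its exact run from the empty state.

### A. Acyclic Service Graphs

In an acyclic network, a storm can still be passed from one layer to the next.

**Corollary 1.** *Fix $k_H>k_L$, a bounded backoff law and $\rho\in(0,1)$. For every $J$ there is an acyclic network with utilizations at most $\rho$, and a low-priority attack of volume $\Theta(J)$, for which the total loss is $\Omega(J^2)$ as $J\to\infty$. With equal budgets, the loss under the same attack is $O(J)$.*

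**Proof.** Take $J$ copies of the network, each with the original external arrivals and the attack. Redirect every transition from copy $j$ to the corresponding stage of copy $j+1$. Transitions from copy $J$ become completions. The nominal loads in copy $j$ are partial sums of the series $\gamma(I+F+F^2+\cdots)$, so no utilization increases.

All delays are at least one slot. By induction, copy $j$ therefore reproduces the original run in slots $t<j$. The original run holds a bounded mass of requests, so by Proposition 1 it loses $\Omega(j)$ in its first $j$ slots. Summing over the copies gives $\Omega(J^2)$. Under equal budgets, both terms on the right of (4) are $O(J)$. ∎

### B. Discrete Requests

In the *stochastic network of scale $V$*, external arrivals are independent Poisson variables with means $Vg_r(t)$. In each slot, service $i$ accepts up to $\lfloor V\mu_i\rfloor$ attempts, chosen uniformly at random. Requests draw their routes and backoffs independently. We do not assume that successive rejections are independent.

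**Corollary 2.** *There is $c>0$ such that, for all large $V$, the following holds with probability at least $1-e^{-cV}$. In every window of $T$ slots between the end of the attack and slot $e^{cV}$, each class completes at most $\rho$ times its expected number of arrivals.*

**Proof.** A request has finitely many possible states, recording its stage, its remaining delay or its backoff schedule and age, and whether it belongs to the attacker. Add a one-slot state for each class's completions. Let $\hat x(t)$ be the vector of counts divided by $V$, and let $s(t)$ be the vector of realized rejected fractions. Then

$$\hat x(t+1)=\hat x(t)P_{s(t)}+g(t+1)+\xi(t),$$

where $P_s$ is the transition matrix of one request and $\xi(t)$ has conditional mean zero.

Fix $\delta>0$. The capacities keep $\hat x$ bounded as long as the external arrivals are bounded. Apply Poisson tail bounds and Hoeffding's inequalities for sampling with and without replacement [15], followed by a union bound. For some $c=c(\delta)>0$, with probability at least $1-e^{-cV}$ we have $\|\xi(t)\|_1\le\delta$ for all $t\le e^{cV}$, and the same accuracy for the initial arrivals.

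On this event, let $x(t)$ solve the recursion without noise, using the realized $s$ and the attack (8) computed from that $s$. The attack lasts a bounded number of slots and the dynamics are Lipschitz. For $V\ge1/\delta$, the recomputed attack is therefore within $O(\delta)$ of the one actually sent.

Whatever $s$ is, a request leaves the network within $3T$ slots with probability at least $\min(e_H,e_L)$. Products of the matrices $P_s$ thus decay geometrically, uniformly in $s$. Hence $\|\hat x(t)-x(t)\|_1=O(\delta)$ uniformly for $t\le e^{cV}$.

Let $\hat\Lambda$ and $\Lambda$ be the attempts at B in $\hat x$ and in $x$. Take $\mu(t)=(\lfloor V\rfloor/V)\,\Lambda/\hat\Lambda$ when B rejects, and $\mu(t)=\max(1,\Lambda)$ otherwise. For small $\delta$, this makes $x$ an admissible run up to slot $e^{cV}$. Proposition 1 bounds its completion ratios by $\rho/4$, and the $O(\delta)$ error keeps the actual ratios below $\rho$. ∎

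## VII. Conclusions

In the fluid model studied here, retry budgets guarantee recovery on all underloaded networks exactly when they are equal. A difference of one retry is enough for some lightly loaded network to collapse permanently after a finite low-priority attack. No bounded backoff law and no fixed capacity margin prevents this on all networks, and the steady-state equations give no warning of it.

A recovery guarantee for *DiffTry* must therefore use the structure of the application. Remarks 1 and 3 give two sufficient conditions: class-independent routing, and short routes with enough spare capacity. The shortest routes that can sustain a storm at a given utilization remain to be determined.
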